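# Evaluating Fenchel-Young Losses: Symmetry, Lorenz Curves, and Optimal Query Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how many first-order queries to a generalized entropy are needed to evaluate its Fenchel-Young loss or its prediction function. For every score vector, we characterize this number, up to a factor $\log\log(1/\epsilon)$, by the piecewise-linear approximability of the Lorenz curve of the scores. In the worst case over scores, our bounds are tight up to constants. For Lipschitz entropies on $d$ classes, the optimal error after $T\le d$ queries is of order $\min\{1/T,\ \log(ed/T)/T^2\}$. Symmetry alone thus gives non-smooth entropies an accelerated rate, but no black-box method attains the dimension-free linear rate known for separable entropies. Finally, we construct losses with margin at most one and sparse predictions that require order $d\log(1/\epsilon)$ queries.

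## 1 Introduction

Training a classifier requires evaluating a loss and its gradient many times. For the Fenchel-Young (F-Y) losses of Blondel et al. (2019), each evaluation is itself an optimization problem: one maximizes a linear function plus a generalized entropy over the simplex. The framework accepts any symmetric, strictly concave entropy, so its reach depends on the cost of this problem.

Blondel et al. (2019, Proposition 5) settled the **uniformly separable** case by a reduction to one-dimensional root finding, where bisection converges linearly. For other entropies, they pointed to projected gradient methods. Generic methods need $O(d\log(1/\epsilon))$ queries to reach accuracy $\epsilon$, or $O(\log(d)/\epsilon^2)$ if the entropy is Lipschitz. These guarantees make no use of **symmetry**, which leaves open how much of the speed of root finding survives without separability.

We answer this question with the following results.

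- We show that the query complexity at a given score vector is governed by the number of knots needed to approximate its Lorenz curve. This requires both a new algorithm and a new family of hard entropies (§3).
- We find the optimal worst-case error for every number of queries, number of classes and score range (§4).
- We show that a Lipschitz condition makes the complexity independent of $d$, whereas a separation margin and sparse predictions do not (§4).

The upper bounds are deterministic. The lower bounds hold for randomized algorithms, even if only the value of the loss is requested.

**Notation.** We write $\triangle^d$ for the probability simplex, $d\ge2$, and $e_i$ for its vertices. A vector is *sorted* if its entries are non-increasing. The *range* of $\theta$ is $\max_i\theta_i-\min_i\theta_i$. Lipschitz constants refer to the total variation distance $\frac12\|p-q\|_1$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

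## 2 Black-box evaluation of F-Y losses

**Assumptions.** An *entropy* is a continuous function $H:\triangle^d\to[0,1]$ satisfying the three conditions of Blondel et al. (2019):

- **A.1.** $H$ vanishes at the vertices.
- **A.2.** $H$ is strictly concave.
- **A.3.** $H$ is invariant under permutations of the coordinates.

The bound $H\le1$ only fixes the scale, since $H$, the scores and the accuracy can be divided by a common factor. For scores $\theta\in\mathbb R^d$, the conjugate and the F-Y loss are
$$(-H)^*(\theta)=\max_{p\in\triangle^d}\ \langle\theta,p\rangle+H(p),\qquad L_{-H}(\theta;y)=(-H)^*(\theta)-H(y)-\langle\theta,y\rangle .$$
The maximizer is the prediction $\hat y_{-H}(\theta)$.

An algorithm knows $\theta$ and accesses $H$ through a first-order oracle. Given $p\in\triangle^d$, the oracle returns $H(p)$ and a supergradient of $H$ at $p$, if one exists. One always exists when $p$ has full support.

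> **Definition 1** *(Query complexity).* The **prediction task** is to output $p\in\triangle^d$ with $L_{-H}(\theta;p)\le\epsilon$. The **value task** is to output $(-H)^*(\theta)$ up to an error $\epsilon$. We write $Q(\theta,\epsilon)$ for the least $T$ such that some algorithm making at most $T$ queries solves the task for every entropy and every valid oracle.

The prediction task yields an $\epsilon$-subgradient $p-y$ of the loss. The value task amounts to computing $L_{-H}(\theta;e_i)$. The algorithm may be deterministic, or randomized with success probability $2/3$. All our results hold for **each of the four resulting versions** of $Q$.

## 3 Query complexity of a score vector

By symmetry, we may assume that $\theta$ is sorted.

> **Definition 2** *(Lorenz curve and knot number).* Let $c_i=1+\theta_1-\theta_i$. The **Lorenz curve** of $\theta$ is the convex sequence
> $$\Gamma(i)=c_1+\dots+c_i,\qquad 0\le i\le d.$$
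> For a set of knots $N\subseteq\{1,\dots,d-1\}$, let $\Gamma_N$ interpolate $\Gamma$ linearly between the points of $N\cup\{0,d\}$. We call $N$ **$t$-accurate** if $\Gamma_N(i)\le(1+t)\Gamma(i)$ for all $i$. The **knot number** $\kappa(\theta,t)$ is the least size of a $t$-accurate set.

For $0<\epsilon\le1$, we abbreviate
$$J=1+\lfloor\log_2(1/\epsilon)\rfloor,\qquad t_j=2^{j-1}\epsilon,\qquad \kappa_j=\kappa(\theta,t_j)\quad(1\le j\le J).$$
Our main result, proved in §A.4, says that these numbers govern the cost of the loss.

> **Proposition 1** *(Characterization of the query complexity).* For every $d$, every $\theta\in\mathbb R^d$ and every $0<\epsilon\le\epsilon_0:=2^{-27}$,
> $$\max_{j\le J}\ j\,\kappa_j\ \lesssim\ 1+Q(\theta,\epsilon)\ \lesssim\ 1+\sum_{j\le J}\kappa_j .$$

Since $\sum_j\kappa_j\le(1+\log J)\max_j j\kappa_j$, this determines $1+Q$ up to a factor $O(\log\log(1/\epsilon))$.

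**Examples.** If $\theta$ takes $\ell$ distinct values, then $\kappa_j\le\ell-1$, and $O(\ell\log(1/\epsilon))$ queries suffice for any $d$. If the $\kappa_j$ decay geometrically, both bounds give $1+Q\asymp1+\kappa(\theta,\epsilon)$.

**The algorithm.** Averaging a distribution over a block of classes cannot decrease a symmetric concave function. If $\Gamma$ is almost linear on the block, averaging also barely changes the linear term. It is therefore enough to search for the tail masses of $p$ at the knots. Our algorithm allows candidate tail masses that belong to no sorted distribution, and repairs them by taking a convex minorant. This enlargement keeps the set of good candidates large even when the solution lies at a corner. The details are in §A.2.

> **Proposition 2** *(Upper bound).* For $0<\epsilon\le1$, a deterministic algorithm solves both tasks to accuracy $3\epsilon$ with at most $\max\{1,\,15\sum_j\kappa_j\}$ queries, all at distributions with full support.

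**Hard entropies.** Call an integer interval $[a,b]\subseteq[0,d]$ **$t$-bent** if the chord of $\Gamma$ over $[a,b]$ exceeds $(1+t)\Gamma$ at some integer in it. Each bent interval provides a direction in which the prediction can be hidden.

The usual hard functions cannot be placed directly along these directions. They increase on both sides of a hidden point, while a symmetric concave function must be monotone in every tail mass. We therefore group the intervals in pairs, hide information in the difference of two tail functionals, and add their sum to restore monotonicity. At the optimum, the added terms cancel against the scores. This gives the next result, proved in §A.3.

> **Proposition 3** *(Lower bound).* Let $\theta$ have range $R$ and let $0<t\le1$. Suppose there are $n\ge1$ $t$-bent intervals with disjoint interiors. If $M\ge4$ is an integer and $0<\epsilon\le2^{-12}8^{-M}t$, then
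> $$Q(\theta,\epsilon)+2\ \ge\ nM/216 .$$
> This holds even if $H$ is promised to be $\max\{1,7R\}$-Lipschitz. When $\theta_1=\theta_2$, one may also promise that $H(p)\le1-\|p\|_\infty$ for all $p$.

## 4 Optimal rates and the role of the margin

We now take the worst case over scores. The three results of this section are proved in §A.5 and §A.6.

**Arbitrary entropies.** Let $E_R(T)$ be the infimum of all $\epsilon$ such that $Q(\theta,\epsilon)\le T$ for every $\theta\in\mathbb R^d$ of range at most $R$.

> **Proposition 4** *(Optimal rate).* Let $R\ge2$ and $r=\log(1+R)$. For $1\le T\le d$,
> $$E_R(T)\asymp\min\Big\{1,\ \frac rT,\ \frac{r\,\big(r+\log(d/T)\big)}{T^2}\Big\}.$$
> For $T\ge d$ and a universal constant $C$,
> $$\min\{1,r/d\}^2\,e^{-CT/d}\ \lesssim\ E_R(T)\ \lesssim\ \min\{1,r/d\}^2\,e^{-T/(Cd)} .$$

In particular, $O(\log(1+R)/\epsilon)$ queries suffice for **every entropy and every number of classes**, with no Lipschitz or smoothness assumption.

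**Lipschitz entropies.** The norm entropies $1-\|p\|_q$ are $1$-Lipschitz, because their partial derivatives lie in $[-1,0]$. So are the Tsallis entropies with $\alpha>1$, once scaled to unit margin. For the $1$-Lipschitz class, the range of the scores plays no role.

> **Proposition 5** *(Optimal rate for Lipschitz entropies).* Over $1$-Lipschitz entropies and all $\theta\in\mathbb R^d$, the optimal error after $T$ queries is of order
> $$\min\Big\{\frac1T,\ \frac{\log(ed/T)}{T^2}\Big\}\qquad\text{for }1\le T\le d.$$
> For $T\ge d$, it lies between constant multiples of $d^{-2}e^{-CT/d}$ and $d^{-2}e^{-T/(Cd)}$.

Mirror descent only guarantees $\sqrt{\log(d)/T}$ on this class. The $1/T^2$ rate, normally obtained from smoothness, comes here from A.3. Conversely, order $1/\epsilon$ queries are necessary when $d$ is large. No first-order method for general entropies can thus match the $O(\log(1/\epsilon))$ step count of bisection.

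**Margins and sparsity.** A loss has margin at most $1$ if $L_{-H}(\theta;e_k)=0$ whenever $\theta_k\ge1+\max_{j\ne k}\theta_j$. This is equivalent to $H(p)\le1-\|p\|_\infty$ (Blondel et al., 2019, Proposition 6), which is the $1$-Lipschitz condition at the vertices only. One might hope that this weaker condition suffices for Proposition 5, at least together with sparse predictions. It does not.

> **Proposition 6** *(A margin does not make the loss cheap).* Let $d\ge3$, $\theta_1=0$ and $\theta_i=1-2^{i-2}$ for $i\ge2$. For $\epsilon\le\epsilon_0$,
> $$1+Q(\theta,\epsilon)\asymp d\log(1/\epsilon).$$
> This remains true if $L_{-H}$ is promised to have margin at most $1$ and $\hat y_{-H}$ to cover the whole simplex.

## 5 Related work

**Algorithms for F-Y losses.** Besides the reduction of Blondel et al. (2019), specialized methods exist for separable Bregman projections (Krichene et al., 2015), Tsallis entropies (Peters et al., 2019) and norm entropies (Santos et al., 2024). They use the formula of the entropy, so our black-box lower bounds do not apply to them. We know of no earlier query lower bound for the class A.1–A.3.

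**Oracle complexity.** The generic bounds quoted in §1 are those of the center-of-gravity method and of mirror descent (Nemirovski and Yudin, 1983). Without symmetry, Lipschitz convex minimization on a high-dimensional $\ell_1$ ball requires order $1/\epsilon^2$ queries, even with randomization (Braun et al., 2017). Bullins et al. (2026) and Loginov et al. (2026) study objectives that are Lipschitz in a norm not matched to the domain. The latter obtain the rate $\tilde O(1/T)$ on the simplex in terms of the Euclidean Lipschitz constant, which can be of order $\sqrt d$ in Proposition 5.

The one-dimensional functions in §A.3 follow Nemirovski and Yudin (1983), and Lemma 2 is a weighted, shifted variant of the string-guessing argument of Braun et al. (2017). The new part of the lower bound is the embedding into symmetric entropies, for any prescribed score vector.

**Approximation of sorted vectors.** Pooling a monotone vector into $O(\log(d)/\epsilon)$ geometric blocks goes back to Birgé (1987). Chakrabarty and Swamy (2019) use such a sparsification for symmetric norms. Our blocks adapt to the scores, which makes the error second order. The passage from low-dimensional approximation to covering numbers in §A.2 is due to Lorentz (1966).

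## 6 Conclusion

The cost of evaluating a F-Y loss with a black-box entropy can be read from the Lorenz curve of the scores. Symmetry makes the problem much easier than generic non-smooth optimization, but it cannot replace separability, and a margin adds nothing in the worst case.

A factor $\log\log(1/\epsilon)$ remains open for individual score vectors. We count only oracle calls: our algorithm computes centroids in dimension $\kappa_1$, and our constants are large. Our hard entropies are also non-smooth, so faster rates may be possible when $H$ has a Lipschitz gradient.

# Appendix

## A Proofs

### A.1 Preliminaries

Throughout, $\theta$ is sorted and shifted so that $\theta_1=0$. For $q\in\mathbb R^d_+$ and $0\le i\le d$, the *tail* $\tau_i(q)$ is the sum of the $d-i$ smallest entries of $q$. It is convex in $i$, and linear in $q$ on sorted vectors. On $\triangle^d$, each $\tau_i$ with $i\ge1$ is concave, symmetric, $1$-Lipschitz and zero at the vertices.

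For sorted $q$ and any $g\in\mathbb R^d$, summation by parts gives
$$\langle g,q\rangle=g_1\tau_0(q)+\sum_{i=1}^{d-1}(g_{i+1}-g_i)\,\tau_i(q).\tag{1}$$
Put $w_i=c_{i+1}-c_i\ge0$ and $W=\sum_{i=1}^{d-1}w_i\tau_i$. Then $\langle c,p\rangle=1+W(p)$ for sorted $p\in\triangle^d$. By the rearrangement inequality,
$$\Phi(p):=\langle\theta,p\rangle+H(p)\le H(p)-W(p),\quad\text{with equality if $p$ is sorted.}\tag{2}$$
For a knot set $N$, let $\Pi_N$ average a vector over each block $\{a+1,\dots,b\}$, where $a<b$ are consecutive points of $N\cup\{0,d\}$.

> **Lemma 1.** Let $t>0$.
> 1. If $p\in\triangle^d$ is sorted, so is $\Pi_Np$. Its tails interpolate those of $p$ linearly between knots, so $\tau_i(\Pi_Np)\ge\tau_i(p)$. If $N$ is $t$-accurate, then $1+W(\Pi_Np)\le(1+t)(1+W(p))$.
> 2. $1+\kappa(\theta,t/2)\le5\,(1+\kappa(\theta,t))$.
> 3. There are at least $\kappa(\theta,t)/2$ $t$-bent intervals with disjoint interiors.

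**Proof of the lemma.** *Part 1.* The first two claims follow from the definition of $\Pi_N$ and the convexity of the tails. Let $\mathbf 1_{[i]}$ be the indicator vector of $\{1,\dots,i\}$, and write $p=\sum_i\lambda_i\mathbf 1_{[i]}$ with $\lambda_i\ge0$. Then $\langle c,p\rangle=\sum_i\lambda_i\Gamma(i)$, while $\langle c,\Pi_Np\rangle=\langle\Pi_Nc,p\rangle=\sum_i\lambda_i\Gamma_N(i)$. This gives the last claim.

*Part 2.* Take a block $[a,b]$ of a $t$-accurate set, with chord $\ell$. If $\ell>(1+t/2)\Gamma$ at some integers of the block, let $a'$ and $b'$ be the first and the last of them. Split the block at $a'-1,a',b',b'+1$.

On $[a,a'-1]$ and $[b'+1,b]$, the new chords are at most $\ell\le(1+t/2)\Gamma$. On $[a',b']$, the new chord is at most $\ell/(1+t/2)$, since this holds at both endpoints. Moreover $\ell/(1+t/2)\le(1+t/2)\Gamma$. Each block thus becomes at most five blocks of accuracy $t/2$.

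*Part 3.* Start from $a=0$, and let $b\le d$ be maximal such that $[a,b]$ is not $t$-bent. If $b=d$, stop. Otherwise record the bent interval $[a,b+1]$, split at $b$ and $b+1$, and continue from $b+1$. This produces a $t$-accurate set with at most two knots per recorded interval. ∎

### A.2 Proof of Proposition 2

By (2), $\Phi$ has a sorted maximizer $p^\star$. Since $\Phi(p^\star)\ge\Phi(e_1)=0$ and $H\le1$, we have $W(p^\star)\le1$. Let $N=\{n_1<\dots<n_k\}$ be an $\epsilon$-accurate set with $k=\kappa_1$. Lemma 1 gives
$$W(\Pi_Np^\star)\le W(p^\star)+2\epsilon.\tag{3}$$
If $k=0$, then $\Pi_Np^\star$ is the uniform distribution. It maximizes $H$, so it is $2\epsilon$-optimal and one query suffices. Assume from now on that $k\ge1$.

**The search space.** For sorted $p$, let $z(p)=(\tau_{n_l}(p))_{l\le k}$. For $z\in\mathbb R^k$, let $\bar z:[0,d]\to\mathbb R$ interpolate linearly the values $\bar z(0)=1$, $\bar z(n_l)=z_l$ and $\bar z(d)=0$. Define the affine function
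$$\Lambda(z)=\sum_{i=1}^{d-1}w_i\,\bar z(i)=\Lambda(0)+\sum_{l=1}^k\omega_lz_l .$$
Then $\Lambda(0)\ge0$ and $\Lambda(z(p))=W(\Pi_Np)$.

Each $\omega_l$ is positive. Otherwise $w_i$ would vanish strictly between the two neighbors of $n_l$, so $\Gamma$ would be affine there and the knot $n_l$ could be removed. Hence $\|z\|=\sum_l\omega_l|z_l|$ is a norm. Consider the convex sets
$$K=\{z(p):p\in\triangle^d\text{ sorted},\ W(p)\le1\},\qquad S=\{y\in\mathbb R_+^k:\|y\|\le\epsilon\}.$$

**Volume of the search space.** Let $N_j$ be a $t_j$-accurate set of size $\kappa_j$. As $p$ varies over sorted distributions, the points $z(\Pi_{N_j}p)$ lie in an affine subspace of dimension at most $\kappa_j$. They also dominate $z(p)$ coordinate-wise. If $W(p)\le1$, Lemma 1 therefore gives
$$\|z(\Pi_{N_j}p)-z(p)\|=W(\Pi_N\Pi_{N_j}p)-W(\Pi_Np)\le\big((1+t_j)^2-1\big)(1+W(p))\le6t_j .$$

Take a subset of $K$ contained in a ball of radius $48t_j$. Choose in it a maximal family of points at mutual distances above $24t_j$. Their approximations in the subspace have mutual distances above $12t_j$ and at most $108t_j$. Within the subspace, the balls of radius $6t_j$ around these approximations are disjoint and lie in one ball of radius $114t_j$. The family thus has at most $19^{\kappa_j}$ points, and the subset is covered by that many balls of radius $24t_j$.

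On $K$ we have $\|z\|\le\Lambda(z)\le3\le48t_J$. Applying the previous step for $j=J,\dots,1$ covers $K$ by $19^{\sum_j\kappa_j}$ balls of radius $24\epsilon$. A ball of radius $25\epsilon$ has volume $50^k\operatorname{vol}(S)$. Therefore
$$\operatorname{vol}(K+S)\le950^{\sum_j\kappa_j}\operatorname{vol}(S).\tag{4}$$

**One query gives one cut.** Let $z$ have positive coordinates, and let $\hat z$ be the greatest convex minorant of $\bar z$. It satisfies $\hat z(0)=1$ and $\hat z(d)=0$, and it is positive on $[0,d)$. Thus $p_i=\hat z(i-1)-\hat z(i)$ defines a sorted distribution with full support and tails $\hat z(i)$.

Query $p$, and let $g^\uparrow$ be the returned supergradient $g$ rearranged in non-decreasing order. Symmetry and the rearrangement inequality give, for all $q\in\triangle^d$,
$$H(q)\le H(p)+\langle g^\uparrow,q\rangle-\langle g,p\rangle\le H(p)+\langle g^\uparrow,q-p\rangle .$$
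Put $a_i=g^\uparrow_{i+1}-g^\uparrow_i\ge0$. By (1),
$$H(p^\star)\le H(p)+\sum_{i=1}^{d-1}a_i\big(\tau_i(p^\star)-\hat z(i)\big).\tag{5}$$

For each $i$, there are $n,n'\in N\cup\{0,d\}$ and $\lambda\in[0,1]$ with $i=\lambda n+(1-\lambda)n'$ and $\hat z(i)=\lambda\bar z(n)+(1-\lambda)\bar z(n')$. Using these, define affine functions of $y\in\mathbb R^k$ by
$$A_i(y)=\lambda\bar y(n)+(1-\lambda)\bar y(n'),\qquad \ell(y)=H(p)+\sum_{i=1}^{d-1}a_i\big(A_i(y)-\hat z(i)\big)-\Lambda(y).$$
Since $\bar z\ge\hat z$, we have $\ell(z)=H(p)-\Lambda(z)\le\Phi(p)$.

Now let $y\in z(p^\star)+S$. Convexity of the tails of $p^\star$ gives $A_i(y)\ge\tau_i(p^\star)$. By (5) and (3),
$$\ell(y)\ge H(p^\star)-\Lambda(y)\ge H(p^\star)-W(\Pi_Np^\star)-\epsilon\ge\Phi(p^\star)-3\epsilon .$$
So either $p$ is $3\epsilon$-optimal, or $\ell>\ell(z)$ on all of $z(p^\star)+S$.

**The algorithm.** Start from the convex body $K+S\subseteq\mathbb R_+^k$. At each step, let $z$ be the centroid of the current body, which has positive coordinates. Make the query above. Stop if $\ell$ is constant, and otherwise intersect the body with $\{\ell\ge\ell(z)\}$. After at most $T=15\sum_j\kappa_j$ steps, return the best queried point and its value under $\Phi$.

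By the theorem of Grünbaum (1960), a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Suppose that no query is $3\epsilon$-optimal. Then all $T$ cuts are made, and the final body contains $z(p^\star)+S$. This contradicts (4), because $950\,(1-1/e)^{15}<1$. ∎

### A.3 Proof of Proposition 3

**A family of functions on the line.** To each sign string $s$ of length $j\le M$, attach a center $\xi_s$ and an interval $I_s$ by
$$\xi_\varnothing=0,\qquad\xi_{s\pm}=\xi_s\pm4^{-j-1},\qquad I_s=[\xi_s-4^{-j},\ \xi_s+4^{-j}).$$
The intervals $I_{s-}$ and $I_{s+}$ are disjoint subsets of $I_s$. Put $\beta_j=\sum_{i=j+1}^M8^{-i}$ and $f_\varnothing(u)=\beta_0+\max\{|u|,2|u|-1\}$.

Obtain $f_{s+}$ from $f_s$ by changing it only between $\xi_s$ and $\xi_s+4^{-j}$. On the first quarter, second quarter and last half of that segment, give it the slopes $-2^{-j-1}$, $2^{-j-1}$ and $2^{1-j}$. Define $f_{s-}$ by the mirror-image change to the left of $\xi_s$.

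By induction, $f_s$ is convex with slopes in $[-2,2]$, equals $\beta_j+2^{-j}|u-\xi_s|$ on $I_s$, and has slopes of magnitude at least $2^{1-j}$ elsewhere. Indeed, each change preserves the rise $8^{-j}$ over the segment and keeps the slopes in increasing order. We use three consequences.

- **(F1)** If $s$ has length $M$, then $f_s\ge0$, $f_s(\xi_s)=0$, $f_s(0)\le1$, and $f_s\ge8^{-M}$ outside $I_s$.
- **(F2)** If $s'$ extends $s$, then $f_{s'}\le f_s$. At any $u\notin I_s$, the two functions have the same value and right derivative.
- **(F3)** If $s$ has length below $M$, then for every $u$ one child $s'$ satisfies $u\notin I_{s'}$ and $f_{s'}(u)=f_s(u)$. It is $s+$ if $u<\xi_s$, and $s-$ otherwise.

> **Lemma 2.** Fix $\mu_1,\dots,\mu_k>0$, and let $s_1,\dots,s_k$ be independent uniform sign strings of length $M\ge4$. A query $(u,v)\in\mathbb R^k\times\mathbb R^k$ returns $\max_l\,(v_l+f_{s_l}(u_l))/\mu_l$, the smallest maximizing index $l$, and the right derivative of $f_{s_l}$ at $u_l$. Call a query **close** if $u_l\in I_{s_l}$ for at least $k/2$ indices. Among $T$ adaptive queries, a close one occurs with probability at most $24T/(kM)$.

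**Proof of the lemma.** We fix the algorithm's randomness and reveal the signs only when needed. Let $\pi_l$ be the revealed prefix of $s_l$. Given a query, let $l$ be the smallest maximizer of $(v_l+f_{\pi_l}(u_l))/\mu_l$. If $\pi_l$ is complete or $u_l\notin I_{\pi_l}$, then (F2) shows that the answer computed from the prefixes is the true answer. Otherwise, reveal the next sign of $s_l$ and repeat.

By (F3), each revealed sign ends this loop with conditional probability at least $1/2$. The expected total number of revealed signs is therefore at most $2T$. It exceeds $kM/8$ with probability at most $16T/(kM)$.

Consider a query chosen when at most $kM/8$ signs have been revealed. The remaining signs are conditionally uniform and independent. For a fixed set of at least $k/2$ indices, the conditions $u_l\in I_{s_l}$ prescribe at least $3kM/8$ of them. So the query is close with conditional probability at most
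$$2^{k-3kM/8}\le2^{-kM/8}\le8/(kM).$$
A union bound completes the proof. ∎

**A cube of sorted distributions.** Let $[a_m,b_m]$, $m\le n$, be the bent intervals, and put
$$D_m=\sum_{a_m<j<b_m}w_j\tau_j .$$
Fix $m$, and let $i=\lambda a_m+(1-\lambda)b_m$ be an integer at which the chord exceeds $(1+t)\Gamma(i)$. Consider the sorted vectors
$$q_m^-=\frac{\mathbf 1_{[i]}}{\Gamma(i)},\qquad q_m'=\frac{\lambda\mathbf 1_{[a_m]}+(1-\lambda)\mathbf 1_{[b_m]}}{\Gamma(i)} .$$
They have the same mass $i/\Gamma(i)\le1$. Since $\tau_j(\mathbf 1_{[i]})=\max\{i-j,0\}$, their tails agree unless $a_m<j<b_m$. Also, $\langle c,q_m^-\rangle=1$ and $\langle c,q_m'\rangle>1+t$.

Let $q_m^+$ be the point on the segment between them with $\langle c,q_m^+\rangle=1+t$. By (1), passing from $q_m^-$ to $q_m^+$ increases $D_m$ by $t$ and leaves the other $D_{m'}$ unchanged.

Let $o=(e_1+e_2)/2$ if $\theta_1=\theta_2$, and $o=e_1$ otherwise. In both cases $W(o)=0$. For $x\in[-1,1]^n$, define the sorted distribution
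$$p(x)=\alpha\,o+\frac1{32n}\sum_{m=1}^n\Big(\frac{1-x_m}2\,q_m^-+\frac{1+x_m}2\,q_m^+\Big),$$
where $\alpha\ge31/32$ normalizes the mass and does not depend on $x$. We have $W(q_m^\pm)\le\langle c,q_m^\pm\rangle\le2$. With $\eta=t/(64n)$, it follows that
$$W(p(x))\le\tfrac1{16},\qquad D_m(p(x))=D_m(p(0))+\eta x_m.\tag{6}$$

**Hiding the strings.** The functions $X_m=D_m(p(0))-D_m$ are convex and symmetric on $\triangle^d$. Let $k=\max\{1,\lfloor n/2\rfloor\}\ge n/3$, and set $D_2=X_2=0$ if $n=1$. For $l\le k$, put
$$u_l=\frac{X_{2l-1}-X_{2l}}\eta,\qquad v_l=\frac{2(X_{2l-1}+X_{2l})}\eta .$$

Let $\delta_l=(X_{2l-1}+X_{2l})(e_1)$, and let $R_l$ be the sum of the $w_j$ appearing in $D_{2l-1}$ and $D_{2l}$. Then $\sum_l\delta_l\le1/16$ by (6), and $\sum_lR_l\le R$. Hence there is a probability vector $\mu$ with
$$\mu_l\ge\tfrac13\max\{1/k,\ 16\delta_l,\ R_l/R\}.$$
For $s=(s_1,\dots,s_k)$, define
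$$G_s=\frac\eta2\max_{l\le k}\frac{v_l+f_{s_l}(u_l)}{\mu_l},\qquad Z=\sum_{m\le2k}X_m,\qquad V=G_s(e_1)-Z(e_1),$$
$$H_s=W+Z-G_s+V .$$

As a function of $(X_{2l-1},X_{2l})$, the quantity $\frac\eta2(v_l+f_{s_l}(u_l))$ is convex, with partial slopes $1\pm f'_{s_l}/2\in[0,2]$. So $G_s$ is convex and symmetric, with Lipschitz constant at most $\max_l2R_l/\mu_l\le6R$. Up to a constant, $W+Z$ is the sum of the terms $w_j\tau_j$ not used in $D_1,\dots,D_{2k}$. Thus $H_s$ is concave, symmetric, $7R$-Lipschitz and zero at the vertices.

**Near-optimal points are close.** A maximum is at least the $\mu$-weighted average, so
$$G_s-Z\ge\frac\eta2\sum_{l\le k}f_{s_l}(u_l)\ge0.$$
Call $p$ close if the query $(u(p),v(p))$ is close. By (F1),
$$H_s-W\le V\ \text{ everywhere},\qquad H_s-W\le V-\Delta\ \text{ at points that are not close},\tag{7}$$
where
$$\Delta=\frac{\eta k\,8^{-M}}4\ge\frac{t\,8^{-M}}{768}>4\epsilon.$$

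The value $V$ is attained at a point $p_s=p(x)$ of the cube. If $n\ge2$, take $x_{2l}=-x_{2l-1}=\xi_{s_l}/2$, which gives $u_l=\xi_{s_l}$ and $v_l=0$. If $n=1$, take $x_1=-\xi_{s_1}$, and use that $G_s-Z=\frac\eta2f_{s_1}(u_1)$ because $\mu_1=1$.

**Normalization.** All $X_m(e_1)$ are non-negative and $f_{s_l}(0)\le1$. Therefore
$$V\le G_s(e_1)\le\max_l\frac{2\delta_l+\eta/2}{\mu_l}\le\frac38+\frac3{128}.$$
By (6), $H_s(p_s)=W(p_s)+V<31/64$.

Let $U(p)=1-\|p\|_\infty$ if $\theta_1=\theta_2$, and $U=1$ otherwise. In both cases $U(p_s)\ge31/64$. Define
$$H_s^+=\min\{H_s,\,U\},\qquad H_s^-=\min\big\{H_s^+,\ W+\max\{V-\Delta,0\}\big\}.$$
Both functions are concave, symmetric, $\max\{1,7R\}$-Lipschitz, zero at the vertices, and between $0$ and $U$. By (2) and (7),
$$(-H_s^+)^*(\theta)=V,\qquad(-H_s^-)^*(\theta)\le\max\{V-\Delta,0\}.\tag{8}$$

To satisfy A.2, we give the algorithm the entropies
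$$(1-\epsilon)H_s^\pm(p)+\tfrac\epsilon2\big(1-\|p\|_2^2\big).$$
They keep all the listed properties, because $\frac12(1-\|p\|_2^2)$ is $1$-Lipschitz and at most $1-\|p\|_\infty$. They differ from $H_s^\pm$ by at most $\epsilon$, and their oracles can be simulated from those of $H_s^\pm$. A successful algorithm thus finds a $3\epsilon$-optimal point for $H_s^\pm$, or the conjugate value up to $2\epsilon$.

**Reduction to Lemma 2.** One query of Lemma 2 at $(u(e_1),v(e_1))$ determines $V$. After that, one query at $(u(p),v(p))$ determines $G_s(p)$, an index $l$ and a slope $f'$. Up to an additive constant, the known convex function
$$\big((1+f'/2)X_{2l-1}+(1-f'/2)X_{2l}\big)/\mu_l$$
lies below $G_s$ and touches it at $p$. It provides a subgradient of $G_s$, and hence a first-order answer for $H_s^+$. We use this as the oracle of $H_s^+$.

At a point that is not close, (7) gives $H_s^-=H_s^+$. Since $H_s^-\le H_s^+$ everywhere, the same answer is valid for $H_s^-$, and we let the oracle of $H_s^-$ return it.

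Run a $T$-query algorithm on $H_s^+$ with uniform $s$. Let $\mathcal E$ be the event that $e_1$, a query, or the output point (if there is one) is close. Lemma 2 gives $\Pr[\mathcal E]\le24(T+2)/(kM)$.

For the prediction task, success implies $\mathcal E$ by (2), (7) and (8). Hence $\Pr[\mathcal E]\ge2/3$.

For the value task, also run the algorithm on $H_s^-$ with the same randomness. Outside $\mathcal E$, the two runs coincide. Moreover, (7) at $e_1$ gives $V\ge\Delta$, so the two values in (8) differ by at least $\Delta>4\epsilon$. At most one run then succeeds. Adding the two success probabilities gives $4/3\le1+\Pr[\mathcal E]$.

In both cases $\Pr[\mathcal E]\ge1/3$, and so $T+2\ge kM/72\ge nM/216$. ∎

### A.4 Proof of Proposition 1

For the upper bound, apply Proposition 2 with $\epsilon/4$. The sum gains two terms, which total at most $30(1+\kappa_1)$ by Lemma 1.

For the lower bound, note that $J\ge25$. Let $25\le j\le J$ with $\kappa_j\ge1$. Lemma 1 provides $n\ge\kappa_j/2$ intervals that are $t_j$-bent. Apply Proposition 3 with $t=t_j$ and
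$$M=\lfloor(j-13)/3\rfloor\ge\max\{4,\,j/8\}.$$
It gives $j\kappa_j\lesssim1+Q$. For $j<25$, Lemma 1 gives $j\kappa_j\lesssim1+\kappa_{25}\lesssim1+Q$. ∎

### A.5 Proof of Proposition 4

Note that $r>1$. For real $m\in(0,d]$, let
$$\rho(m)=\frac rm\min\Big\{1,\ \frac{r+\log(d/m)}m\Big\}.$$
This function is decreasing, satisfies $\rho(m)\ge1$ exactly when $m\le r$, and obeys
$$\rho(m/\lambda)\le\lambda^3\rho(m)\qquad(\lambda\ge1).\tag{9}$$
The claimed rate for $T\le d$ is $\min\{1,\rho(T)\}$. We also have $\rho_*:=\min\{1,\rho(d)\}=\min\{1,r/d\}^2$.

> **Lemma 3.** Let $r\le m\le d$.
> 1. Every $\theta$ of range at most $R$ has $\kappa(\theta,2\rho(m))\le4m$.
> 2. If $m$ is an integer, some $\theta$ of range at most $R$ has $\lfloor m/2\rfloor$ intervals with disjoint interiors that are $(\rho(m)/16)$-bent.

**Proof of the lemma.** *Part 1.* Put $\nu=r+\log(d/m)$. Then $0\le\log c_i\le r$ for all $i$, and $0\le\log(\Gamma(i)/m)\le\nu$ for $i\ge m$. Declare $i\in\{1,\dots,d-1\}$ a knot in each of the following cases:

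- $i\le\lceil m\rceil$;
- $\lfloor\frac mr\log c_{i+1}\rfloor>\lfloor\frac mr\log c_i\rfloor$;
- $i>\lceil m\rceil$, and $\lfloor\frac m\nu\log(\Gamma(i)/m)\rfloor$ exceeds its value at $i-1$.

There are at most $2m+m+m$ knots. Let $i$ lie strictly inside a block $[a,b]$. Then $c_b\le e^{r/m}c_{a+1}\le(1+2r/m)\,c_{a+1}$ and $\Gamma(a)\ge e^{-\nu/m}\Gamma(i)$. Hence
$$\Gamma_N(i)-\Gamma(i)\le(i-a)(c_b-c_{a+1})\le\frac{2r}m\big(\Gamma(i)-\Gamma(a)\big)\le2\rho(m)\,\Gamma(i).$$

*Part 2.* Given integers $0=n_0<\dots<n_m\le d$, set $c_i=\gamma_j:=e^{(j-1)r/m}$ for $n_{j-1}<i\le n_j$, and $c_i=\gamma_m$ for $i>n_m$. The scores $\theta_i=1-c_i$ have range at most $R$. Put $\ell_j=n_j-n_{j-1}$. At $n_j$, the chord over $[n_{j-1},n_{j+1}]$ exceeds $\Gamma$ by
$$\frac{\ell_j\ell_{j+1}}{\ell_j+\ell_{j+1}}(\gamma_{j+1}-\gamma_j)\ \ge\ \frac{r\gamma_j}{2m}\min\{\ell_j,\ell_{j+1}\}.$$
We compare this excess with $\Gamma(n_j)$ for two choices of the $n_j$.

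For $n_j=j$, we have $\Gamma(n_j)\le\gamma_j/(1-e^{-r/m})\le2m\gamma_j/r$. The relative excess is at least $A=r^2/(4m^2)$.

For $n_j=\lfloor jg^j\rfloor$ with $g=(d/m)^{1/m}$, the difference $jg^j-(j-1)g^{j-1}$ is at least $\max\{1,\,jg^j(1-1/g)\}$. Rounding loses at most half of it, so $\ell_j\ge\frac14n_j\min\{1,\log g\}$. Since $\Gamma(n_j)\le n_j\gamma_j$, the relative excess is at least
$$B=\frac r{8m}\min\Big\{1,\frac{\log(d/m)}m\Big\}.$$

Finally, $\rho(m)\le4A+8B<16\max\{A,B\}$. Take the better choice, and the intervals with odd $j<m$. ∎

**Upper bounds.** Suppose that $\epsilon=2\rho(m)\le1$, and let $m_j=m\,2^{-(j-1)/3}$. For $j\le J$, (9) gives $2\rho(m_j)\le t_j\le1$. Thus $m_j>r$, and Lemma 3 yields
$$\sum_{j\le J}\kappa_j\le4\sum_{j\le J}m_j\le20m.\tag{10}$$

For $T\le d$, take $m=T/300$. If $2\rho(m)\le1$, Proposition 2 gives $E_R(T)\le6\rho(m)$. In any case $E_R(T)\le1$, by returning the point $e_1$ or the value $0$. With (9), this proves $E_R(T)\lesssim\min\{1,\rho(T)\}$.

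For larger $T$, take $\epsilon=2^{1-L}\rho_*$ with an integer $L\ge1$. The first $L$ knot numbers are at most $d$ each. The remaining ones, if any, sum to at most $20d$ by (10) with $m=d$. So $15d(L+20)$ queries achieve accuracy $6\cdot2^{-L}\rho_*$. This proves the claim for $T\ge315d$. For $d\le T<315d$, use $E_R(T)\le E_R(d)\lesssim\rho_*$.

**Lower bounds.** We may assume that $r\le d$, since decreasing $r$ to $d$ does not change the claimed rates. Set
$$m=\min\big\{d,\ \lceil\max\{r,T\}\rceil\big\}\ge2,\qquad M=\big\lceil2000\max\{1,T/d\}\big\rceil .$$
Lemma 3 gives scores with $n\ge m/3$ bent intervals, and $nM/216>3T\ge T+2$. By Proposition 3,
$$E_R(T)\ge2^{-16}\,8^{-M}\rho(m).$$
If $T\le d$, then $M=2000$ and $m\le2\max\{r,T\}$, so (9) gives $\rho(m)\ge\frac18\min\{1,\rho(T)\}$. If $T\ge d$, then $\rho(m)=\rho_*$ and $M\lesssim T/d$. ∎

### A.6 Proofs of Propositions 5 and 6

**Proposition 5.** Let $H$ be $1$-Lipschitz, and put $\theta_i'=\max\{\theta_i,-1\}$. Given $p$, form $p'$ by moving to class $1$ all the mass of the classes with $\theta_i<-1$. If this mass is $\sigma$, the linear term for $\theta'$ increases by $\sigma$, while $H$ decreases by at most $\sigma$. Hence
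$$\langle\theta,p'\rangle+H(p')=\langle\theta',p'\rangle+H(p')\ge\langle\theta',p\rangle+H(p).$$
Since $\theta'\ge\theta$, the two conjugate values agree, and $p\mapsto p'$ turns an $\epsilon$-solution for $\theta'$ into one for $\theta$. The upper bounds follow from Proposition 4 with $R=2$.

For $R=2$, the hard entropies used in Proposition 4 are $14$-Lipschitz. Dividing the entropies, the scores and the accuracy by $14$ gives the lower bounds. ∎

**Proposition 6.** The upper bound follows from Proposition 1 and $\kappa_j<d$.

For the given scores, $\Gamma(i)=2^{i-1}$ for $i\ge1$. For $2\le i<d$, the chord over $[i-1,i+1]$ takes the value $\frac54\Gamma(i)$ at $i$. This gives $\lfloor(d-1)/2\rfloor$ intervals with disjoint interiors that are $\frac18$-bent. Apply Proposition 3 with
$$M=\Big\lfloor\frac{\log_2(1/\epsilon)-15}3\Big\rfloor\ge4 .$$
It yields $1+Q\gtrsim d\log(1/\epsilon)$.

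Since $\theta_1=\theta_2$, the hard entropies satisfy $H(p)\le1-\|p\|_\infty$, so their losses have margin at most $1$. Being Lipschitz and concave, they have a supergradient $g$ at every $p\in\triangle^d$. Then $p=\hat y_{-H}(-g)$, so their prediction functions cover the simplex. ∎
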